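\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{task}{Task}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sm}{\mathcal{S}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Transformers Learn Causal Structure at the Computational Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer transformer trained by gradient descent can recover a hidden causal graph from sequences that share the graph but follow different transition kernels \cite{NDL}. It has not been known how much data this takes, or whether another architecture or algorithm could manage with less. We answer both questions for large vocabularies. Let $S$ be the vocabulary size and $T$ the context length, and draw the kernels from a Dirichlet prior, or from another prior with a similarly flat spectrum. We prove that gradient descent on the reduced two-layer model recovers the graph from $O(S^2\log(ST))$ sequences. This holds for contexts as short as $\mathrm{polylog}(S)$, and under hidden confounding that defeats the mutual information rule. We then show that $S^2$ is the computational threshold of the problem. When the graph is a hidden pairing of inputs with outputs, $\widetilde\Theta(1+S^2/T)$ sequences determine it, yet statistical query algorithms and low-degree polynomials fail with $S^{2-\omega}$ sequences for every $\omega>0$. On a related family of instances, the planted clique conjecture implies the same for all polynomial-time algorithms. Long contexts therefore hold information about causal structure that efficient learners cannot extract, and the transformer is optimal among such learners.
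\end{abstract}

\section{Introduction}

A transformer \cite{Vaswani} predicts a token by retrieving the earlier tokens that bear on it, and it has to discover during training which tokens these are. The best understood example is the \emph{induction head} \cite{Olsson}. One attention layer attaches to each token its predecessor, and a second layer looks up what followed earlier copies of the current token.

Nichani, Damian and Lee \cite{NDL} turned this into a learning problem. A forest on the $T$ positions is fixed and hidden. Each sequence draws its own transition kernel $\pi$ on a vocabulary of size $S$, and each token is sampled from $\pi$ given its parent. They proved that population gradient descent writes the forest into the first attention layer of a two-layer model. Their explanation is that the gradient measures mutual information, which the data processing inequality makes largest at the parent.

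That result treats the vocabulary as small, since the context must be longer than a polynomial in $S$. Its finite-sample extension is a sketch that uses up to $\mathrm{poly}(S)\,T\log T$ sequences and reveals the whole next-token distribution as the label. It does not say whether the transformer makes good use of its data, and there is a reason to suspect that it does not. A sequence has about $T$ edges, all following one kernel, so a candidate edge could be checked against $T$ others. The gradient checks it against only one, the edge from the last token to the label. A deeper model, or a model trained to predict every token, might be expected to need $T$ times less data. This leads to our question:
\begin{center}
\textbf{How much data does it take to learn causal structure,\\ and can any efficient learner beat gradient descent?}
\end{center}

\subsection{Our Contributions}

The factor of $T$ is available statistically, but we show that it is out of computational reach.
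\begin{itemize}
\item Gradient descent on the empirical loss, with sampled labels, recovers the forest from $O(S^2\log(ST))$ sequences in $9T$ steps (Theorem~\ref{thm:gd}). The context may be far shorter than the vocabulary. Once $T\gg S^2$, the trained model also estimates the kernel in context.
\item Recovery survives hidden confounders with an arbitrary joint law. These can make an unrelated token more informative than the parent, so that the oracle algorithm of \cite{NDL} returns the wrong graph. Our proof replaces the data processing inequality by trace duality.
\item For any $\omega>0$, statistical query algorithms and low-degree polynomials fail with $S^{2-\omega}$ sequences, even when the context is very long (Theorems~\ref{thm:sq} and~\ref{thm:ld}). A statistical query learner cannot even predict appreciably better than the uniform guess. Under the planted clique conjecture, no polynomial-time algorithm improves the exponent $2$, on instances where about $S$ sequences determine the graph (Theorem~\ref{thm:pc}).
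\item For a hidden pairing with the Dirichlet prior, the statistical threshold is $\widetilde\Theta(1+S^2/T)$ (Theorem~\ref{thm:stat}). At $T\approx S^2$, the gap is therefore between $\mathrm{polylog}(S)$ and $S^2$ sequences.
\end{itemize}

\subsection{Related Work}

\paragraph{Training dynamics of transformers.} The closest work is \cite{NDL}, from which we take the task, the model and the two-stage algorithm. The formation of induction heads is also analyzed in \cite{Bietti,Edelman,Gibson,Musat}. Chen et al.\ \cite{Chen} prove convergence of the population gradient flow on $n$-grams, and Varre et al.\ \cite{Varre} describe near-stationary points of the population loss. Cheng et al.\ \cite{Cheng} recover graphs with several parents by maximizing a mutual information objective. To our knowledge, none of these works finds the optimal dependence of the sample size on the vocabulary, or compares the transformer with all efficient learners.

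\paragraph{Statistical--computational gaps.} We use the statistical query framework of \cite{Feldman}, in the averaged form of \cite{BBHLS}, and the low-degree method \cite{KWB,Kunisky}. Reductions from planted clique to statistical problems go back to \cite{BR}. Ours uses the cloning idea of \cite{BBH} and a prior modeled on Paninski's \cite{Paninski}. Wang et al.\ \cite{Wang} prove a statistical query lower bound for a $k$-fold composition task that transformers can express. There the difficulty grows with the number of hops. Here it is present in a single hop.

\paragraph{Alignment and latent variables.} Our hard instances resemble the broken sample and database alignment problems \cite{BaiHsing,Cullina}. In those problems the channel is known, and maximum likelihood is a linear assignment problem. An unknown channel that changes with every sequence makes the problem quadratic, like graph matching. We borrow from that area the decomposition of second moments over cycles and the counting of unlabeled patterns \cite{WXY,DDL}. The low-rank nature of dependence induced by latent variables is used for graphical model selection in \cite{CPW}.

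\section{Setup}

\subsection{Transformer Architecture}

Let $\sm$ denote the softmax. We use the reduced model of \cite{NDL}, with parameters $\theta=(A,\beta)$. Row $A_i\in\mathbb R^{i-1}$ holds the first-layer scores of position $i$ for the positions $j<i$. On input $s_{1:T}\in[S]^T$, the model computes
\begin{equation}\label{eq:model}
a_{ij}=\sm(A_i)_j,\qquad v_i=\sum_{j<i}a_{ij}\one(s_j=s_T),\qquad f_\theta(s_{1:T})=\sum_{i=1}^T\sm(\beta v)_i\,e_{s_i},
\end{equation}
where $v_1=0$. We have made two changes. A position does not attend to itself in the first layer. The second attention matrix is tied to $\beta I$, which is the form it keeps under the population dynamics of \cite{NDL}, up to a shift that the softmax ignores.

\subsection{Problem Setup}

Let $\mathcal G$ be a forest on $[T]$. Each non-root $i$ has a parent $p(i)<i$, and position $T$ is isolated. Write $d_j$ for the number of children of $j$. A parameter $\Gamma\ge1$ bounds the strength of hidden confounding.

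\begin{task}\label{task}
A labeled sequence is generated as follows.
\begin{enumerate}
\item Draw a kernel $\pi\sim P_\pi$ and hidden vectors $w_1,\dots,w_{T-1}\in[1,\Gamma]^S$. These vectors may depend on each other and on $\pi$ in any way.
\item For $i=1,\dots,T-1$, let $s_i=s'$ with probability proportional to $w_i(s')$ if $i$ is a root, and to $w_i(s')\,\pi(s'\mid s_{p(i)})$ otherwise.
\item Draw $s_T$ uniformly, and draw the label $y\sim\pi(\cdot\mid s_T)$.
\end{enumerate}
\end{task}

The learner sees $N$ independent copies of $(s_{1:T},y)$. For $\Gamma=1$ there is no confounding, and this is the one-parent case of Task~2 in \cite{NDL}. Their Task~1, in which roots follow the stationary law of $\pi$, is an instance with $\Gamma=2$ (Appendix~\ref{app:prior}).

We regard $\pi$ as the matrix with rows $\pi(\cdot\mid s)$. Let $U$ be the $S\times S$ matrix with all entries $1/S$, and let $\circ$ denote the entrywise product.

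\begin{assumption}\label{as}
The prior is invariant under permutations of the rows of $\pi$. There are $\delta>0$ and $\kappa\ge1$ such that, almost surely:
\begin{itemize}
\item (Spread) Every entry of $\pi$ is at most $\kappa/S$, and every column sum is within $\kappa/\sqrt S$ of $1$.
\item (Flat spectrum) $\|\pi-U\|_\op\le\kappa/\sqrt S$.
\item (Signal) $\|S\,\pi\circ\pi-(1+\delta)U\|_\op\le\kappa/\sqrt S$.
\end{itemize}
\end{assumption}

Testing the last condition on the constant unit vector gives
\begin{equation}\label{eq:frob}
\big|\,\|\pi\|_F^2-(1+\delta)\big|\le\kappa/\sqrt S .
\end{equation}
Thus $\delta$ is asymptotically the $\chi^2$-mutual information along an unconfounded edge.

Assumption~\ref{as} is in force throughout. We treat $\delta$ as a constant, and $c$, $C$ and $O(\cdot)$ depend only on $\delta$. We assume that $S\ge C$ and $\kappa\Gamma\le S^{1/10}$.

\subsection{Examples}

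\paragraph{The Dirichlet prior.} The experiments of \cite{NDL} draw the rows independently from $\mathrm{Dir}(\alpha,\dots,\alpha)$. For fixed $\alpha$, the three conditions hold with $\delta=1/\alpha$ and $\kappa=O(\log^2S)$ outside an event of probability $S^{-10}$ (Appendix~\ref{app:prior}). Conditioning on them gives a prior that satisfies Assumption~\ref{as}, and it moves the law of the data by at most $NS^{-10}$ in total variation.

\paragraph{Hidden pairings.} Let $\Gamma=1$ and $T=2n+1$. Positions $1,\dots,n$ are roots, and $p(n+i)=\sigma(i)$ for an unknown permutation $\sigma$ of $[n]$. This is in-context learning from $n$ examples \cite{Garg}, where the model must find out which output belongs to which input. We write $P_\sigma$ for the law of one labeled sequence. More generally, we call $\mathcal G$ a \emph{matching} if its edges are vertex-disjoint.

\paragraph{A confounder that misleads mutual information.} Take the Dirichlet prior, let $1$ and $2$ be roots, and let $p(3)=2$. Split the vocabulary into $k$ equal groups and choose a hidden group uniformly. Let $w_1=w_3$ equal $\Gamma$ on that group and $1$ elsewhere, and let all other $w_i$ be constant. Fix $k$ and $\Gamma$, and let $S\to\infty$.

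Every row of $\pi$ then gives every group mass $(1+o(1))/k$. So, given $\pi$, the pair $(s_2,s_3)$ has law $(1+o(1))\pi(s_3\mid s_2)/S$, and its $\chi^2$-mutual information is $\delta+o(1)$. On the other hand, $s_1$ and $s_3$ each lie in the hidden group with probability $\Gamma/(\Gamma+k-1)+o(1)$. For large $\Gamma$ their $\chi^2$-mutual information therefore exceeds $k-2$. If $k>\delta+2$, the Chow--Liu rule \cite{ChowLiu}, as used in \cite{NDL}, makes $1$ the parent of $3$.

\section{Main Results}

\subsection{Training Algorithm}

Let $\widehat\E$ denote the average over the $N$ samples. We train on the perturbed cross entropy
\[
\widehat L(\theta)=-\widehat\E\log\big(f_\theta(s_{1:T})_y+\epsilon\big),
\]
and use the same samples in every step.

\begin{algorithm}[h]
\caption{Training algorithm, with accuracy parameter $\xi$}\label{alg}
\begin{algorithmic}
\State $A\gets0$, \quad $\beta\gets\xi$, \quad $\eta_1\gets4S^2\epsilon T/(\delta\xi)$, \quad $\eta_2\gets32S^2\epsilon\log(S)/\delta$
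\For{$t=1,\dots,9T$}
\State $A\gets A-\eta_1\nabla_A\widehat L(A,\beta)$ \Comment{Stage 1}
\EndFor
\State $\beta\gets\beta-\eta_2\,\partial_\beta\widehat L(A,\beta)$ \Comment{Stage 2}
\State \Return $\hat\theta=(A,\beta)$
\end{algorithmic}
\end{algorithm}

\subsection{Guarantee for Gradient Descent}

\begin{theorem}\label{thm:gd}
Let $S^{-1/4}\le\xi\le c$ and $T\ge\kappa/\xi$, and suppose that $d_j\le T/2$ for all $j$. Let
\[
N\ge C\xi^{-2}S^2\log(ST),\qquad \epsilon\ge\frac C\xi\Big(\frac{\kappa\Gamma}S+\frac{\log(NS)}T\Big).
\]
With probability at least $1-1/S$, the output of Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] $a_{i,p(i)}\ge1-1/T$ for every non-root $i$.
\item[(b)] Suppose also that $\Gamma=1$, that $\mathcal G$ has at least $T/4$ edges, that $d_j\le\sqrt S$ for all $j$, and that $T\ge S^2/\xi^2$. Then on a fresh sequence, $\E\|f_{\hat\theta}(s_{1:T})-\pi(\cdot\mid s_T)\|_1\le C\xi$.
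\end{enumerate}
\end{theorem}

For part (a) one can take $\xi$ to be a constant. To express part (b) as a loss, let $L(f)=-\E\log f(s_{1:T})_y$, and let $L^*$ be the loss of $\pi(\cdot\mid s_T)$ itself. The smoothed predictor $(1-\xi)f_{\hat\theta}+\xi/S$ then has loss at most $L^*+O(\xi\log(\kappa/\xi))$. For the Dirichlet prior, $\log S-L^*$ tends to a positive constant.

\subsection{Computational Lower Bounds}

A \emph{statistical query} is a function $\phi$ of one labeled sequence with values in $[0,1]$. If its mean is $q$, the oracle $\mathrm{VSTAT}(N)$ may return any number within $\max\{1/N,\sqrt{q(1-q)/N}\}$ of $q$ \cite{Feldman}. This is the accuracy of an average over $N$ sequences. The model includes gradient methods on any architecture and any loss, such as next-token prediction at all positions, provided that per-sample gradients are bounded and the method tolerates errors of this size.

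\begin{theorem}[Statistical queries]\label{thm:sq}
Let $\sigma$ be a uniformly random hidden pairing. Consider a learner that makes $Q$ adaptive queries to $\mathrm{VSTAT}(N)$, and set
\[
\rho=C(Q+1)\sqrt N\,T^C\exp\Big(-\frac{cS}{\kappa^2\sqrt N}\Big).
\]
There is a valid oracle for which the following hold.
\begin{enumerate}
\item[(a)] If the learner guesses the parents of the $n$ non-roots, its expected fraction of correct guesses is at most $1/n+\rho$.
\item[(b)] If the learner outputs a predictor $f$, then with probability at least $1-\rho$,
\[
L(f)\ge\log S-\frac\kappa{\sqrt S}-\frac{2\log(1+S)}{\sqrt N}.
\]
\end{enumerate}
\end{theorem}

For example, take the Dirichlet prior, $T\approx S^3$ and $0<\omega<1$. With $N=S^{2-\omega}$, a learner making $\exp(S^{\omega/3})$ queries has essentially the loss of the uniform guess. With $N=S^2\,\mathrm{polylog}(S)$, the transformer has essentially the optimal loss.

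The next bound concerns functions of the entire data set, and it holds for every $T$. Let $P$ be the law of $N$ sequences with a common uniformly random pairing. Let $P_0$ be the law obtained by replacing all root tokens, including $s_T$, with fresh uniform ones. Under $P_0$ the inputs are unrelated to the outputs.

\begin{theorem}[Low-degree polynomials]\label{thm:ld}
Suppose that $D\le\sqrt S/(4\kappa)$ and $ND\le S^2/(256\kappa^4)$. Every polynomial $F$ of degree at most $D$ in the one-hot encodings of the data satisfies
\[
(\E_PF-\E_{P_0}F)^2\le\frac{512\,\kappa^4ND}{S^2}\,\Var_{P_0}(F).
\]
\end{theorem}

So polynomials of degree $o(S^2/(\kappa^4N))$ in this range cannot even detect that a pairing exists.

The third bound covers all polynomial-time algorithms. We use the search form of the \emph{planted clique conjecture}: for every $\varepsilon>0$, no randomized polynomial-time algorithm finds, with probability $1/3$ for all large $n$, a clique of a given size between $n^{\varepsilon}$ and $n^{1/2-\varepsilon}$ planted in $G(n,1/2)$.

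\begin{theorem}[Polynomial time]\label{thm:pc}
Assume the planted clique conjecture. Let $\Gamma=1$ and $0<\omega<1/2$. For even $S$ there are priors on doubly stochastic kernels, satisfying Assumption~\ref{as} with constant $\delta$ and $\kappa$, with the following property. No polynomial-time learner recovers every matching with $\lfloor S^{1-\omega}\rfloor$ edges and $T\le S^2$ from $S^{2-\omega}$ sequences, with probability $1/2$ for all large $S$. Exhaustive search does so from $O(S^{1+\omega}\log S)$ sequences.
\end{theorem}

\subsection{The Statistical Threshold}

\begin{theorem}\label{thm:stat}
Let $12\le m\le\min\{n,\ \delta S^2/(16\kappa^2)\}$. There is a learner with running time $N\,T^{O(m)}$ that recovers every hidden pairing with probability at least $1-1/S$, provided that
\[
N\ge C\,\frac{S^2}m\log(ST).
\]
In particular, $O((\kappa^2+S^2/T)\log(ST))$ sequences suffice. Conversely, for the unconditioned Dirichlet prior and $n\ge C$, any learner that recovers a uniformly random pairing with probability $1/2$ needs $N\ge c(1+S^2/T)\log T$.
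\end{theorem}

One can thus save a factor of $m$ in data by spending time exponential in $m$. For $m\le\sqrt S/(4\kappa)$, Theorem~\ref{thm:ld} gives the same exchange rate between data and degree, up to logarithms and powers of $\kappa$.

\section{Proof Sketch}

\subsection{The Gradient Counts Coincidences}

For small $\beta$, the gradient in $a_{ij}$ is governed by the number of sequences in which $(s_j,s_i)=(s_T,y)$. This event has probability $\E[\pi(s_i\mid s_j)]/S$. If $j=p(i)$, that is about $(1+\delta)/S^2$.

Suppose instead that $i$ and $j$ are not adjacent. Given the hidden variables, their joint law is a product or factors through a third token. As a matrix, it then has small nuclear norm. The matrix $\pi-U$ has small operator norm, so the two are nearly orthogonal, and the probability is about $1/S^2$. Averaging over a confounder can create a great deal of mutual information, but it cannot increase a bound on the nuclear norm. Telling the two rates apart takes $S^2\log(ST)$ sequences.

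\subsection{Why the Other Edges Do Not Help}

A learner that knew $m$ edges could use each of them as a label, and would need $m$ times less data. It must find those edges first. We show that the correlation between $P_\sigma$ and $P_{\sigma'}$ is an expected product over the cycles of $\sigma^{-1}\sigma'$. A single shared edge contributes nothing, because the rows of $\pi$ are in random order. With $m$ cycles, the correlation is $O(\kappa^4m^2/S^2)$. A random permutation has only about $\log T$ cycles, so a longer context barely brings two hypotheses closer. Both unconditional lower bounds come from this computation.

\section{Limitations and Open Problems}

Theorem~\ref{thm:gd} concerns the reduced model \eqref{eq:model}, trained in stages. Under confounding it recovers the graph, but the in-context estimate of $\pi$ may be biased. Assumption~\ref{as} describes large vocabularies with dense kernels, so our results do not replace those of \cite{NDL} for small $S$. The lower bounds for pairings hold in restricted models of computation, and the reduction from planted clique uses sparser matchings and a particular prior. A reduction to Dirichlet pairings is open, as is the computational threshold for graphs with several parents.

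\appendix

\section{Properties of the Prior}\label{app:prior}

We use one fact about random matrices \cite[Theorem~4.4.5]{Vershynin}. An $S\times S$ matrix with independent centered entries bounded by $b$ has operator norm $O(b\sqrt S)$, with probability at least $1-2e^{-S}$.

\paragraph{The Dirichlet prior.} Write $\pi=\Delta^{-1}Z/(\alpha S)$, where $Z$ has independent $\mathrm{Gamma}(\alpha)$ entries and the diagonal matrix $\Delta$ normalizes the rows. With probability $1-O(S^{-11})$, all entries of $Z$ are at most $C\log S$. With the same probability, by Bernstein's inequality, all its row and column sums equal $\alpha S(1+O(\sqrt{\log S/S}))$. This gives the first condition, and also $\|\Delta-I\|_\op=O(\sqrt{\log S/S})$.

Truncation at $C\log S$ changes the means of the entries of $Z$ and $Z\circ Z$ by $O(S^{-10})$. The quoted fact therefore gives, again with probability $1-O(S^{-11})$,
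\[
\|Z-\alpha SU\|_\op+\|Z\circ Z-\alpha(\alpha+1)SU\|_\op=O(\sqrt S\log^2S).
\]
Since $S\,\pi\circ\pi=\Delta^{-2}(Z\circ Z)/(\alpha^2S)$, the other two conditions follow with $\delta=1/\alpha$. All three are invariant under row permutations, so conditioning on them preserves the symmetry of the prior.

\paragraph{Stationary roots.} Let $\mu$ be a stationary law of $\pi$, let $u$ be the uniform law, and let $E=\pi-U$. Then $\mu-u=E^\top\mu$ and $\|\mu\|_2\le\sqrt{\kappa/S}$, so $\|\mu-u\|_2\le\kappa^{3/2}/S$. From $\mu-u=E^\top u+E^\top(\mu-u)$ and the bound on the column sums, $\|\mu-u\|_\infty\le2\kappa^{5/2}S^{-3/2}=o(1/S)$. So $\mu$ is proportional to a vector in $[1,2]^S$.

\section{Analyzing the Dynamics}

In this section we prove Theorem~\ref{thm:gd}. Put $K=\kappa\Gamma$. The normalizing constants in Task~\ref{task} are at least $1$ for non-roots and at least $S$ for roots. Hence
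\begin{equation}\label{eq:spread}
\PP(s_i=s'\mid\pi,w,s_1,\dots,s_{i-1})\le K/S .
\end{equation}

\subsection{Coincidence Probabilities}

\begin{lemma}\label{lem:m}
For $i,j<T$, let $m_{ij}=S\,\E[\pi(s_i\mid s_j)]$. Then $m_{ij}\le\kappa$. If $j=p(i)$, then $m_{ij}=1+\delta+O(S^{-1/4})$. If $i$ and $j$ are distinct and not adjacent, then $m_{ij}=1+O(S^{-1/4})$.
\end{lemma}

\begin{proof}
The first claim is the bound on the entries of $\pi$. For the others, condition on $\pi$ and $w$.

Let $j=p(i)$ and $r=(S\,\pi\circ\pi-(1+\delta)\pi)w_i$. Assumption~\ref{as} gives $\|r\|_2\le(2+\delta)K$. Moreover,
\[
\E[S\pi(s_i\mid s_j)\mid s_j=s]-(1+\delta)=\frac{r_s}{(\pi w_i)_s},\qquad(\pi w_i)_s\ge1 .
\]
By \eqref{eq:spread}, the law of $s_j$ has Euclidean norm at most $\sqrt{K/S}$. By Cauchy--Schwarz, the error is at most $(2+\delta)K^{3/2}/\sqrt S$.

Now let $k<l$ be non-adjacent positions, and let $M$ be the matrix of the joint law of $(s_k,s_l)$. If $l$ is a root, then $M$ has rank one, and its nuclear norm satisfies $\|M\|_*\le K/S$. Otherwise $M=M'M''$, where $M'$ is the joint law of $(s_k,s_{p(l)})$ and $M''$ is the transition matrix from $s_{p(l)}$ to $s_l$. Since $k\ne p(l)$, the entries of $M'$ are at most $K^2/S^2$, and they sum to $1$. The entries of $M''$ are at most $K/S$ and sum to $S$. Thus
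\[
\|M\|_*\le\|M'\|_F\|M''\|_F\le K^{3/2}/S .
\]
Finally, $m_{lk}-1=S\langle M,\pi-U\rangle$ and $m_{kl}-1=S\langle M^\top,\pi-U\rangle$. By trace duality, both are at most $\kappa K^{3/2}/\sqrt S\le S^{-1/4}$ in absolute value.
\end{proof}

\subsection{Gradient Computations}

Write $f_y=f_\theta(s_{1:T})_y$, and define for $j<i$
\[
g_{ij}(\theta)=S^2\,\widehat\E\Big[T\sm(\beta v)_i\,\frac{\epsilon}{f_y+\epsilon}\,\big(\one(s_i=y)-f_y\big)\,\one(s_j=s_T)\Big].
\]
The derivative of $f_y$ in the score $\beta v_i$ is $\sm(\beta v)_i(\one(s_i=y)-f_y)$. With $\bar g_i=\sum_ja_{ij}g_{ij}$, the chain rule gives
\begin{equation}\label{eq:grad}
-\frac{\partial\widehat L}{\partial A_{ij}}=\frac{\beta}{S^2\epsilon T}\,a_{ij}(g_{ij}-\bar g_i),\qquad-\frac{\partial\widehat L}{\partial\beta}=\frac1{S^2\epsilon T}\sum_i\bar g_i .
\end{equation}

\begin{lemma}\label{lem:g}
With probability at least $1-1/S$, simultaneously for all $A$ and all $\beta\in[0,\xi]$,
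\[
g_{ij}=\delta\,\one(j=p(i))-\frac{\delta d_j}T+O(\xi)\quad(j<i<T),\qquad g_{Tj}=O(\kappa).
\]
\end{lemma}

\begin{proof}
For $l\le T$ and $j<T$, let $X_{lj}=S^2\,\widehat\E\,\one(s_l=y,\ s_j=s_T)$. Its mean is $m_{lj}$ if $l<T$, and $m_{jj}$ if $l=T$. Since $NX_{lj}/S^2$ is binomial, Bernstein's inequality gives
\[
\PP\big(|X_{lj}-\E X_{lj}|>\xi(1+\E X_{lj})\big)\le2\exp(-cN\xi^2/S^2).
\]
With probability at least $1-1/(2S)$, none of these events occurs. Then $X_{lj}=1+\delta\one(j=p(l))+O(\xi)$ for $l\notin\{j,p(j),T\}$, by Lemma~\ref{lem:m}. For the remaining $l$, we have $X_{lj}\le3\kappa$.

Let $\hat\mu=T^{-1}\sum_l\one(s_l=y)$. Since $\kappa/T\le\xi$,
\[
Y_j:=S^2\,\widehat\E[\hat\mu\,\one(s_j=s_T)]=\frac1T\sum_lX_{lj}=1+\frac{\delta d_j}T+O(\xi).
\]
By \eqref{eq:spread}, $T\hat\mu$ is stochastically dominated by $1+\mathrm{Bin}(T,K/S)$. This binomial exceeds any $t\ge6TK/S$ with probability at most $2^{-t}$. So with probability at least $1-1/(2S)$, every sample has $\hat\mu\le\xi\epsilon$.

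Since $0\le\beta v_i\le\xi$, we have $T\sm(\beta v)_i=1+O(\xi)$ and $f_y=(1+O(\xi))\hat\mu$. Hence $\epsilon/(f_y+\epsilon)=1+O(\xi)$ on every sample. Both $X_{ij}$ and $Y_j$ are averages of nonnegative terms, so
\[
g_{ij}=(1+O(\xi))X_{ij}-(1+O(\xi))Y_j .
\]
The claims follow.
\end{proof}

For the rest of the section we work on this event. The bound is uniform in $\theta$, so reusing the samples causes no difficulty.

\subsection{Stage 1: Proof of Theorem~\ref{thm:gd}(a)}

By \eqref{eq:grad}, a step adds $(4/\delta)\,a_{ij}(g_{ij}-\bar g_i)$ to $A_{ij}$. Fix a non-root $i>2$; the case $i=2$ is trivial. We drop the index $i$ and write $*=p(i)$. Since $d_*\le T/2$ and $\xi\le c$, Lemma~\ref{lem:g} gives $g_*-g_j\ge\delta/4$ for all $j\ne*$. Hence $g_*-\bar g\ge(1-a_*)\delta/4$. If $a_*\ge a_j$, then, as in \cite{NDL},
\[
a_*(g_*-\bar g)-a_j(g_j-\bar g)=(a_*-a_j)(g_*-\bar g)+a_j(g_*-g_j)\ge\frac\delta4\,a_*(1-a_*).
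\]
By induction, $a_*$ remains the largest weight, and each $A_*-A_j$ grows by at least $a_*(1-a_*)$ per step. So the odds $o=a_*/(1-a_*)$ are updated to some
\[
o'\ge o\Big(1+\frac o{(1+o)^2}\Big).
\]
If $o\le1$, this gives $1/o'\le1/o-1/5$. If $o\ge1$, it gives $o'\ge o+1/4$. Initially $o\ge1/T$. Therefore $o\ge1$ after $5T$ steps, and $o\ge T$ after $9T$ steps. \qed

\subsection{Stage 2: Proof of Theorem~\ref{thm:gd}(b)}

Let $k\ge T/4$ be the number of edges.

\paragraph{The trained parameters.} For a root $i<T$, Lemma~\ref{lem:g} gives $g_{ij}=O(\xi)$. While $\|A_i\|_\infty\le1$, we have $a_{ij}\le e^2/(i-1)$, and a step moves each $A_{ij}$ by $O(\xi/(i-1))$. If $i-1\ge C\xi T$, this persists for all $9T$ steps. Bounding the weights in the other rows by $1$, we get
\begin{equation}\label{eq:roots}
\sum_{\text{roots }i>1}\max_ja_{ij}=O(\xi T+1/\xi)=O(\xi T).
\end{equation}
By part (a) and Lemma~\ref{lem:g}, $T^{-1}\sum_i\bar g_i=\delta k/T+O(\xi)$, which lies in $[\delta/8,2\delta]$. After Stage~2, therefore, $4\log S\le\beta\le65\log S$.

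\paragraph{The second attention layer.} On a fresh sequence, let $\mathcal M$ be the set of non-roots $i$ with $s_{p(i)}=s_T$. Then $\E|\mathcal M|=k/S$. The second-layer weights are proportional to $u_i=e^{-\beta(1-v_i)}$.

For $i\in\mathcal M$, we have $1-\beta/T\le u_i\le1$. For other non-roots, $u_i\le e^{-\beta/2}\le S^{-2}$. For roots, $u_i\le S^{-2}+4v_i^2$, and \eqref{eq:spread} gives
\[
\E v_i^2=\frac1S\sum_{j,l}a_{ij}a_{il}\,\PP(s_j=s_l)\le\frac1S\Big(\max_ja_{ij}+\frac\kappa S\Big).
\]
With \eqref{eq:roots}, this shows that $R=\sum_i|u_i-\one(i\in\mathcal M)|$ has $\E R=O(\xi T/S)$.

Let $Z=\sum_{i\in\mathcal M}(e_{s_i}-\pi(\cdot\mid s_T))$. Given $\pi$ and $s_T$, it is a sum of martingale differences. So $\E\|Z\|_2^2\le T/S$, and $\E\|Z\|_1\le\sqrt T\le\xi T/S$. On the event $|\mathcal M|\ge k/(2S)$ we have $\sum_iu_i\ge T/(16S)$, and thus
\[
\|f_{\hat\theta}-\pi(\cdot\mid s_T)\|_1\le\frac{16S}T\big(\|Z\|_1+2R\big).
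\]
The right side has mean $O(\xi)$. It remains to show that the event fails with probability $O(\xi)$.

\paragraph{The number of matches.} We have $\E|\mathcal M|^2=S^{-1}\sum_{j,l}d_jd_l\,\PP(s_j=s_l)$. Suppose that $j<l$ are at distance at least $3$ in $\mathcal G$, or in different trees. Then $\PP(s_j=s_l)$ equals $1/S$ if $l$ is a root, and $m_{j,p(l)}/S=(1+O(\xi))/S$ otherwise. Pairs at distance $1$ or $2$ have total weight $\sum d_jd_l\le4kS^{3/2}$, and each has probability at most $\kappa/S$. The diagonal contributes $\sum_jd_j^2\le k\sqrt S$. Hence
\[
\frac{\Var|\mathcal M|}{(k/S)^2}=O\Big(\xi+\frac{\kappa S^{3/2}}k\Big)=O(\xi),
\]
and Chebyshev's inequality completes the proof. \qed

\medskip
For the loss bound stated after the theorem, note that the smoothed predictor $\bar f$ satisfies $\pi/\bar f\le\kappa/\xi$ entrywise. Treating the entries with $\bar f\ge\pi/2$ and $\bar f<\pi/2$ separately gives $\mathrm{KL}(\pi\|\bar f)\le2\log(\kappa/\xi)\|\pi-\bar f\|_1$.

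\section{Lower Bounds for Hidden Pairings}

\subsection{A Cycle Expansion}

For $i\in[n]$, write $x_i=s_i$ and $z_i=s_{n+i}$. Put $x_0=s_T$, $z_0=y$ and $\sigma(0)=0$. Then the $x_i$ are independent and uniform, and $z_i\sim\pi(\cdot\mid x_{\sigma(i)})$ for $0\le i\le n$.

By the symmetry of the prior, we may write $\pi(\cdot\mid x)=\varrho(\cdot\mid\tau(x))$, where $\varrho\sim P_\pi$ and $\tau$ is an independent uniform permutation of $[S]$. We add $\varrho$ to the observation, which can only help the learner. Let $\nu$ be the average of the rows of $\varrho$. Given $\varrho$, all tokens are independent under the null law, with $x_i$ uniform and $z_i\sim\nu$. Write $\E_0$ for expectation under the null law. The likelihood ratio of $P_\sigma$ is
\[
\Lambda_\sigma=\E_\tau\prod_{i=0}^n\big(1+h(\tau(x_{\sigma(i)}),z_i)\big)=\sum_{I\subseteq\{0,\dots,n\}}H_{\sigma,I},
\]
where
\[
h(x,z)=\frac{\varrho(z\mid x)}{\nu(z)}-1,\qquad H_{\sigma,I}=\E_\tau\prod_{i\in I}h(\tau(x_{\sigma(i)}),z_i).
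\]
The function $h$ has mean zero in each argument separately.

Define $G(x,x')=S^{-1}\sum_z\nu(z)h(x,z)h(x',z)$. Then $G=BB^\top$ with $B=(\mathrm{Id}-U)(\varrho-U)\diag(S\nu)^{-1/2}$. Since $S\nu\ge1/2$, Assumption~\ref{as} and \eqref{eq:frob} give
\begin{equation}\label{eq:G}
GU=0,\qquad\|G\|_\op\le\lambda:=2\kappa^2/S,\qquad\tr G\le2(\|\varrho\|_F^2-1)\le3\delta .
\end{equation}
Let $\Pi$ be a uniform $S\times S$ permutation matrix, and put $t_\ell=\tr\big((G\Pi)^\ell\big)$.

\begin{lemma}\label{lem:cycle}
$\E_0[H_{\sigma,I}H_{\sigma',I'}\mid\varrho]$ vanishes unless $I=I'$ and $I$ is a union of cycles of $\sigma^{-1}\sigma'$. If these cycles have lengths $\ell_1,\dots,\ell_r$, it equals $\E_\Pi[t_{\ell_1}\cdots t_{\ell_r}]$. This quantity is zero if $|I|=1$, and it is always at most $|I|!\,\lambda^{|I|}$ in absolute value.
\end{lemma}

\begin{proof}
Fix the two row permutations $\tau$ and $\tau'$. If some token occurs in only one of the two products, the expectation vanishes. So we need $I=I'$ and $\sigma(I)=\sigma'(I)$, which is the stated condition.

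Averaging over $z_i$ gives the factor $S\,G(\tau(x_{\sigma(i)}),\tau'(x_{\sigma'(i)}))$. Averaging next over the $x$'s along a cycle of length $\ell$ gives the trace of the $\ell$th power of the matrix $G(\tau(\cdot),\tau'(\cdot))$. That matrix is conjugate to $G\Pi$ for a uniform $\Pi$, which is the same for all cycles. This proves the formula. Also $\E t_1=\tr(GU)=0$.

Let $k=|I|$. Then $t_{\ell_1}\cdots t_{\ell_r}=\tr(G^{\otimes k}\Pi^{\otimes k}W)$, where the orthogonal operator $W$ permutes the tensor factors with cycle type $(\ell_1,\dots,\ell_r)$. The operator $\E\,\Pi^{\otimes k}$ is the orthogonal projection onto the tensors invariant under relabeling of $[S]$. Its rank is the number of orbits on $[S]^k$. This is at most the number of set partitions of $[k]$, which is at most $k!$. Trace duality and \eqref{eq:G} give the bound.
\end{proof}

\begin{lemma}\label{lem:chi}
Let $\chi(\sigma,\sigma')=\E_0[(\Lambda_\sigma-1)(\Lambda_{\sigma'}-1)]$, and let $r$ be the number of cycles of $\sigma^{-1}\sigma'$ on $\{0,\dots,n\}$. Then $|\chi|\le(1+3\delta)^r$. If $r\lambda\le c$, then $|\chi|\le Cr^2\lambda^2$.
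\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cycle}, $\chi=\E\prod_{j=1}^r(1+t_{\ell_j})-1$, where the $\ell_j$ are the cycle lengths. By \eqref{eq:G}, $|t_\ell|\le3\delta\lambda^{\ell-1}$. This gives the first bound.

For the second, let $V=\sum_j|t_{\ell_j}|$, so that $V\le r(|t_1|+3\delta\lambda)$. Expanding the product,
\[
|\chi|\le\sum_j|\E t_{\ell_j}|+\sum_{k\ge2}\frac{\E V^k}{k!}.
\]
Each $\E t_\ell$ is $O(\lambda^2)$. For $\ell\le2$ this is Lemma~\ref{lem:cycle}, and for $\ell\ge3$ it is the pointwise bound. Lemma~\ref{lem:cycle}'s moment bound also gives $\E|t_1|^k\le\sqrt{(2k)!}\,\lambda^k\le k!\,(2\lambda)^k$. So $\E V^k\le k!\,(Cr\lambda)^k$, and the series is geometric.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sq}}

For $t\ge1$, the number of cycles of a uniform permutation of $[n]$ satisfies
\[
\E\,t^{\#\mathrm{cycles}}=\prod_{j=1}^n\frac{t+j-1}j\le(n+1)^t .
\]
Let $\sigma$ and $\sigma'$ be independent and uniform. Taking $t=2+6\delta$, Lemma~\ref{lem:chi} gives $\E[|\chi|\one(r>r_0)]\le2^{-r_0}T^C$ for every $r_0$. Choose $r_0=c/(\lambda\sqrt N)$, so that $|\chi|\le1/(4N)$ whenever $r\le r_0$. For any set $\mathcal A$ of pairings with probability $b$, it follows that
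\begin{equation}\label{eq:set}
\E_0\Big[\big(\E_\sigma[\one_{\mathcal A}(\sigma)(\Lambda_\sigma-1)]\big)^2\Big]=\E[\one_{\mathcal A}(\sigma)\one_{\mathcal A}(\sigma')\chi(\sigma,\sigma')]\le\frac{b^2}{4N}+2^{-r_0}T^C .
\end{equation}

Fix a query $\phi$, with mean $q$ under the null law and $q_\sigma$ under $P_\sigma$. If $q\in\{0,1\}$, then $q_\sigma=q$, so assume that $0<q<1$. Suppose that $q$ is not a valid answer for $\sigma$, and let $\Delta=|q_\sigma-q|$. Then $\Delta>1/N$ and $N\Delta^2>q_\sigma(1-q_\sigma)$. Hence
\[
q(1-q)\le q_\sigma(1-q_\sigma)+\Delta<2N\Delta^2 .
\]
Let $\mathcal A$ be the set of such $\sigma$ with a given sign of $q_\sigma-q$. We have $q_\sigma-q=\E_0[(\phi-q)(\Lambda_\sigma-1)]$, and the null variance of $\phi$ is at most $q(1-q)$. By Cauchy--Schwarz, the left side of \eqref{eq:set} is at least $b^2/(2N)$. Therefore $b^2\le4NT^C2^{-r_0}$. Adding the two signs, $q$ is a valid answer except with probability at most $\rho/(Q+1)$.

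Let the oracle return $q$ whenever this is valid. Fix the learner's randomness, and consider its run on the null answers. The queries and the output of this run do not depend on $\sigma$. By a union bound, the true run coincides with it except with probability $Q\rho/(Q+1)$. A guess that is independent of $\sigma$ is correct with probability at most $1/n$, which proves (a).

For (b), let $f$ be the output of the null run, and treat $\log(1+Sf_y)/\log(1+S)$ as one more query. Under the null law and given $\varrho$, the label is independent of the input and has law $\nu$. So $\E_0[Sf_y]\le1+\kappa/\sqrt S$. By the AM--GM and Jensen inequalities, with probability at least $1-\rho$,
\[
\E_{P_\sigma}\log(Sf_y)\le2\,\E_{P_\sigma}\log\frac{1+Sf_y}2\le2\,\E_0\log\frac{1+Sf_y}2+\frac{2\log(1+S)}{\sqrt N}\le\frac\kappa{\sqrt S}+\frac{2\log(1+S)}{\sqrt N}.
\]
The left side is $\log S-L(f)$. \qed

\subsection{Proof of Theorem~\ref{thm:ld}}

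Each of the $N$ sequences has its own $\varrho$ and $\tau$. The likelihood ratio of $P$ is
\[
\sum_{I_1,\dots,I_N}\E_\sigma\prod_{r=1}^NH^{(r)}_{\sigma,I_r}.
\]
Put $k_r=|I_r|$ and $k=\sum_rk_r$. For fixed $\sigma$, the product has mean zero in each of $2k$ distinct tokens. If $k>D$, it is therefore orthogonal to every monomial of $F$. Let $\Lambda'$ be the sum of the terms with $1\le k\le D$. Then
\[
\E_PF-\E_0F=\E_0[(F-\E_0F)\Lambda'],
\]
so it suffices to bound $\E_0[\Lambda'^2]$.

By Lemma~\ref{lem:cycle}, distinct tuples $(I_r)$ are orthogonal, and tuples with some $k_r=1$ contribute nothing. The same lemma gives
\[
\E_0[\Lambda'^2]\le\sum_{(k_r)}\mathcal O(k_1,\dots,k_N)\,\lambda^k\prod_rk_r!\,.
\]
The sum is over size vectors with $1\le k\le D$ and no entry equal to $1$. Here $\mathcal O$ is the expected number of tuples of these sizes in which every $I_r$ is invariant under $\sigma^{-1}\sigma'$.

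The permutation $\sigma^{-1}\sigma'$ is uniform among those that fix $0$. By Burnside's lemma, $\mathcal O$ is the number of orbits of such tuples. List $0$, then the elements of $I_1$, then those of $I_2$, and so on. The orbit is determined by which of these $k+1$ entries coincide. Hence $\mathcal O\le(k+1)!\le2^kk!$, whatever the value of $n$.

Suppose that $j$ of the sets are nonempty, and write $k=2j+l$ with $l\ge0$. There are at most $2^kN^j/j!$ such size vectors. We also have $\prod_rk_r!\le2^jD^l$ and $k!/j!\le D^{j+l}$. Therefore
\[
\E_0[\Lambda'^2]\le\sum_{j\ge1}\sum_{l\ge0}(32ND\lambda^2)^j(4D^2\lambda)^l .
\]
By the hypotheses, both ratios are at most $1/2$. The sum is then at most $128ND\lambda^2=512\kappa^4ND/S^2$. \qed

\section{The Statistical Threshold}

\begin{lemma}\label{lem:search}
Let $\Gamma=1$, and let $\mathcal G$ be a matching on at most $T$ positions with a known number $m$ of edges, where $12\le m\le\delta S^2/(16\kappa^2)$. If $N\ge C(S^2/m)\log(ST)$, then $\mathcal G$ can be recovered in time $N\,T^{O(m)}$ with probability at least $1-1/(ST)$.
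\end{lemma}

\begin{proof}
We define a test for each ordered pair of distinct matchings $(\mathcal H,\mathcal H')$ with $m$ edges. Let $d=|\mathcal H\setminus\mathcal H'|$. Say that two edges of $\mathcal H$ \emph{conflict} if some edge of $\mathcal H'$ touches both. An edge has at most two conflicts, and edges of $\mathcal H\cap\mathcal H'$ have none. So $\mathcal H\setminus\mathcal H'$ contains a conflict-free set of at least $d/3$ edges. Let $J$ consist of $\lceil d/6\rceil$ of them. Let $I$ consist of the others together with $\mathcal H\cap\mathcal H'$. Then $|I|\ge m/6-1\ge m/12$.

The \emph{bigram} of an edge $(j,i)$ is $(s_j,s_i)$. Count, over all $N$ sequences, the edges of $J$ whose bigram also occurs on an edge of $I$ in the same sequence. Put $B=N|I||J|/S^2$, so that $B\ge Nmd/(72S^2)$. Say that $\mathcal H$ \emph{passes} against $\mathcal H'$ if the count is at least $(1+\delta/2)B$. The learner outputs a matching that passes against all others. To analyze it, we condition on the kernels.

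Suppose that $\mathcal G=\mathcal H'$. There are no conflicts within $I\cup J$, so its bigrams are independent. The two tokens on an edge of $J$ are also independent, and each has point masses at most $(1+\kappa/\sqrt S)/S$. Given the bigrams on $I$, the count is thus a sum of independent indicators with mean at most $(1+\delta/4)B$. By Chernoff's bound, $\mathcal H$ passes with probability at most $e^{-cB}$.

Suppose that $\mathcal G=\mathcal H$. The bigrams in a sequence are then independent, with law $\mu(s,s')=\pi(s'\mid s)/S\le\kappa/S^2$. Reveal those on $I$ one at a time. Each increases the $\mu$-mass of the set seen so far by an amount in $[0,\kappa/S^2]$. By \eqref{eq:frob}, the conditional mean of the increase is at least
\[
\|\mu\|_2^2-\frac{m\kappa^2}{S^4}\ge\frac{1+7\delta/8}{S^2}.
\]
By Azuma's inequality, the final masses of the $N$ sequences sum to at least $(1+3\delta/4)N|I|/S^2$, except with probability $e^{-cN|I|/\kappa^2}$. This probability is at most $e^{-cB}$, because $|J|\le\delta S^2/\kappa^2$. Otherwise the count has conditional mean at least $(1+3\delta/4)B$. By Chernoff's bound, $\mathcal H$ fails with total probability at most $2e^{-cB}$.

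At most $T^{3d}$ candidates differ from $\mathcal G$ in $d$ edges. The error probability is therefore at most
\[
\sum_{d\ge1}3T^{3d}\exp(-cNmd/S^2)\le\frac1{ST}.
\]
There are at most $T^{4m}$ tests, which gives the running time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Cover the $n$ non-roots by at most $n$ blocks of exactly $m$ positions. The roots together with one block carry a matching with $m$ edges. Applying Lemma~\ref{lem:search} to each block proves the upper bound.

For the lower bound, the mutual information between $\sigma$ and the data is at most $N$ times the KL divergence of $P_\sigma$ from the uniform law. Reveal all the $x_i$, and then the $z_i$ one at a time. The conditional law of $z_i$ is the posterior mean $\hat\pi$ of a Dirichlet row that has already been sampled some number $l$ of times, where $\E l\le n/S$. The Dirichlet--multinomial variance formula gives
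\[
\E\big[\chi^2(\hat\pi\,\|\,\mathrm{Unif})\mid l\big]=\frac{S-1}{S\alpha+1}\cdot\frac l{S\alpha+l}\le\frac1\alpha\min\Big\{1,\frac l{S\alpha}\Big\}.
\]
Since $\mathrm{KL}\le\chi^2$, the chain rule bounds the divergence by $(n+1)\alpha^{-1}\min\{1,n/(\alpha S^2)\}$. By Fano's inequality, success with probability $1/2$ requires mutual information at least $\frac12\log n!-\log2$. The claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:pc}}

The statement about exhaustive search is Lemma~\ref{lem:search}. We now give the reduction.

\paragraph{The prior.} Let $R=\lceil10/\omega\rceil$ and $\delta=1/(2R^3)$. Identify $[S]$ with $[S/2]\times\{\pm1\}$. For independent uniform signs $\zeta_{uu'}$, define
\[
\pi\big((u',e')\mid(u,e)\big)=\frac{1+\sqrt\delta\,\zeta_{uu'}\,ee'}S,
\]
and then permute the rows uniformly. This kernel is doubly stochastic, and $S\,\pi\circ\pi=(1+\delta)U+2(\pi-U)$. By the fact quoted in Appendix~\ref{app:prior}, the conditions of Assumption~\ref{as} hold with a constant $\kappa$, except with probability $e^{-cS}$. Conditioning on them changes the law of the data by $o(1)$, so we may ignore it.

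\paragraph{The target distribution.} We are given a graph on $n$ vertices with a planted clique $\mathcal K$ of size $k+1$. Here $S$ is the least even integer with $S^{2-\omega}\ge n$, and $k=\lfloor S^{1-\omega}\rfloor$. Since $0<(1-\omega)/(2-\omega)<1/2$, the conjecture applies to this size. Let $N=\lfloor S^{2-\omega}\rfloor$ and $T=2n-1\le S^2$.

By trying every vertex, we may assume that we hold one vertex of $\mathcal K$. Assign it the pair $(s_T,y)$, and assign the pairs $(s_{2j-1},s_{2j})$ to the other vertices. Let $\mathcal G$ contain the edge $2j-1\to2j$ exactly when the corresponding vertex lies in $\mathcal K$. We must simulate Task~\ref{task} for $\mathcal G$ without knowing $\mathcal K$. The row permutation is simulated at the end, by applying one uniform permutation of $[S]$ per sequence to the first token of every pair.

Describe a pair of tokens $((u,e),(u',e'))$ by its \emph{class} $(u,u')$, its \emph{sign} $b=ee'$, and the value $e$. In the target distribution, the classes and the values $e$ are independent and uniform. Call the vertices that have a given class in a given sequence a \emph{group}. Given the classes and the values $e$, the signs in different groups are independent. Within a group, their density with respect to the uniform law is $\E_\zeta\prod_j(1+\sqrt\delta\,\zeta b_j)$, where $j$ runs over the members of the group in $\mathcal K$. If there are at most three such members, this equals
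\begin{equation}\label{eq:group}
1+\delta\sum_{j<l}\one(j,l\in\mathcal K)\,b_jb_l ,
\end{equation}
where the sum runs over pairs in the group.

\paragraph{The simulation.} Draw the classes and the values $e$. There are $M=S^2/4$ classes. Each of the following events has probability $o(1)$:
\begin{itemize}
\item Some group has more than $R$ members. The probability is at most $NM(n/M)^{R+1}$.
\item Two vertices share a group in more than $R$ sequences. The probability is at most $n^2(N/M)^{R+1}$.
\item Some group has four members of $\mathcal K$. The probability is at most $N(k+1)^4/M^3$.
\end{itemize}
Abort if one of the first two occurs, and assume from now on that none of the three does.

On $\{\pm1\}^R$, consider the density $\psi(c)=\prod_{r=1}^R(1+c_r/(2R))$, which is at most $2$. For each pair of vertices, draw $R$ signs with density $\psi$ if the pair is adjacent in the input graph, and with density $2-\psi$ otherwise. Given $\mathcal K$, all these signs are independent. Their mean is $1/(2R)$ for pairs inside $\mathcal K$. For all other pairs it is $0$, because such a pair is adjacent with probability $1/2$.

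For each group and each pair $j<l$ in it, take one of that pair's signs that has not been used before, and call it $c_{jl}$. Draw the signs $b$ of the group with density
\[
1+R^{-2}\sum_{j<l}c_{jl}\,b_jb_l .
\]
This is nonnegative because the group has at most $R$ members. It is linear in the $c_{jl}$, and none of them is used twice. Averaging over them shows that the groups are independent and have exactly the density \eqref{eq:group}.

The simulation takes polynomial time, and its output is within $o(1)$ of the target distribution in total variation. A learner that recovers $\mathcal G$ with probability $1/2$ therefore finds $\mathcal K$ with probability $1/2-o(1)$, which contradicts the conjecture. \qed

\end{document}
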